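# The Price of Partial Counterexamples in Attribute Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general form of attribute exploration accepts counterexamples that are only partially described. We ask how many additional questions this costs in the worst case on $n$ attributes. With the usual choice of questions, the number rises from $2^n-1$ to $n2^{n-1}$. We show that with the best choice it is $(2+o(1))\binom{n}{\lfloor n/2\rfloor}$, for complete and for partial counterexamples alike. The strategy is deterministic and needs only the answers yes and no. Hansel's bound for identifying a monotone Boolean function thus extends asymptotically to closure operators.

## 1 Introduction

Attribute exploration [9] determines the implications of a domain by putting questions to an expert, who either confirms an implication or supplies a counterexample. Borchmann [5] has given a general form of this algorithm. In it, prior knowledge consists of two closure operators, any undecided implication may be asked, and counterexamples may be partial, as in [4, 6].

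A partial counterexample is easier to give, but it may say no more than that the implication is false. It is therefore natural to ask what this convenience costs. Does an exploration with partial counterexamples need more questions?

We answer this for the worst case on $n$ attributes. Put $W=\binom{n}{\lfloor n/2\rfloor}$, which is of order $2^n/\sqrt n$. If questions are chosen as in [5, Section 5], the worst case is $2^n-1$ with complete and $n2^{n-1}$ with partial counterexamples. With an optimal choice it is $(2+o(1))W$ in both cases. The result depends on step v of the general algorithm, which enlarges stored counterexamples by means of the known implications. Without that step, every strategy needs at least $nW/2$ questions for some partial expert.

The closest earlier result is Hansel's theorem [12]: identifying a monotone Boolean function of $n$ variables takes exactly $\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$ evaluations in the worst case. A closure operator consists of $n$ monotone functions of $n-1$ variables, one for each conclusion, and treating them separately gives $nW$ questions. We are not aware of an earlier bound of order $o(2^n)$, even for complete counterexamples. Kleitman [13] showed that a closure system has at most $(1+o(1))W$ meet-irreducible sets, and Alekseev [1] that there are $2^{(1+o(1))W}$ closure systems; see also [17]. These results bound the length of a description, but do not say how to find it by asking. The exact learning algorithms for Horn formulas in [2, 3, 8] use equivalence queries, which exploration does not offer, and the algorithm in [7] is approximate. Yes/no questions about implications are also the basis of Koppen's QUERY procedure for knowledge spaces [15].

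Section 2 fixes notation. Section 3 recalls the general algorithm and proves the lower bounds. Sections 4 and 5 develop the parts of our strategy, and Section 6 puts them together and counts the questions.

## 2 Preliminaries

Throughout, $M=\{1,\dots,n\}$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. If $x\notin X$, then $X+x$ is an *upper neighbour* of $X$, and $X$ is a *lower neighbour* of $X+x$.

A map $f$ on the subsets of $M$ is *extensive* if always $X\subseteq f(X)$, and *monotone* if $X\subseteq Y$ implies $f(X)\subseteq f(Y)$. A *closure operator* is an extensive, monotone and idempotent map. The fixed points of a closure operator $c$ are its *closed sets* and form the family $\operatorname{im}c$. We write $f\le f'$ if $f(X)\subseteq f'(X)$ for all $X$.

An *implication* $A\to B$ is a pair of subsets of $M$. A set $X$ *respects* it if $A\not\subseteq X$ or $B\subseteq X$. A *partial context* $\mathbb K$ is a set of pairs $(C,D)$ of disjoint subsets of $M$. Such a pair stands for an object that has all attributes in $C$ and none in $D$. We put
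$$\mathbb K(X)=M\setminus\bigcup\{D\mid (C,D)\in\mathbb K,\ X\subseteq C\}.$$

We need three standard facts. An antichain of subsets of $M$ has at most $W$ members, by Sperner's theorem. Next, $2^n=O(\sqrt n\,W)$. Finally, let $\tau=\sqrt{n\ln n}$ and call $X$ *central* if $\bigl||X|-n/2\bigr|\le\tau$. By Hoeffding's inequality, at most $2^{n+1}/n^2$ sets are not central. All constants hidden in $O(\cdot)$ are absolute.

## 3 General Attribute Exploration

We take the properties of experts stated in [5, Definition 7, Lemmas 8 and 9] as our definition.

**Definition 1.** Let $c$ be a closure operator on $M$. A *partial domain expert for $c$* is a function on implications that *confirms* $A\to B$ if $B\subseteq c(A)$. Otherwise it *rejects* $A\to B$ and returns a *counterexample* $(C,D)$ with
$$A\subseteq C,\qquad B\cap D\ne\emptyset,\qquad c(C)\cap D=\emptyset .$$
The expert is *complete* if always $D=M\setminus C$, and *terse* if always $C=A$ and $|D|=1$.

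The following is Algorithm 11 of [5]. We write $g$ and $u$ for the current values of its two operators.

**Algorithm 2 (General Attribute Exploration).** The input consists of closure operators $c_{\rm cert},c_{\rm univ}$ and a partial domain expert for an unknown $c$ with $c_{\rm cert}\le c\le c_{\rm univ}$.

i. Let $\mathbb K=\emptyset$, $g=c_{\rm cert}$ and $u=c_{\rm univ}$.

ii. Choose $A,B$ with $g(A)\subsetneq B\subseteq u(A)$ and ask $A\to B$. If there are no such sets, stop.

iii. If the expert confirms, replace $g$ by the closure operator whose closed sets are those closed sets of $g$ that respect $A\to B$.

iv. Otherwise add the counterexample to $\mathbb K$.

v. Replace every $(C,D)\in\mathbb K$ by $\bigl(g(C),\{m\in M\mid g(C+m)\cap D\neq\emptyset\}\bigr)$.

vi. Replace $u$ by $X\mapsto u(X)\cap\mathbb K(X)$, and return to ii.

A *strategy* makes the choice in step ii, using $c_{\rm cert}$, $c_{\rm univ}$ and the answers so far. A *state* consists of the values of $g$, $u$ and $\mathbb K$ when step ii is reached. We speak of *no prior knowledge* if $c_{\rm cert}(X)=X$ and $c_{\rm univ}(X)=M$ for all $X$.

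The map $u$ need not be idempotent. For $n=2$ and $\mathbb K=\{(\emptyset,\{1\})\}$ we have $\mathbb K(\emptyset)=\{2\}$ and $\mathbb K(\{2\})=M$. The second part of the next lemma serves as a substitute. Inferences of this kind are also drawn in [15].

**Lemma 3.** *In every state the following hold.*

*i) The map $u$ is monotone and $g\le c\le u$. During a run, $g$ only grows and $u$ only shrinks.*

*ii) If $x\in u(X)$, then $g(X+x)\subseteq u(X)$.*

*Proof.* The closed sets of $c$ respect every confirmed implication, so $g\le c$. Every stored pair satisfies $c(C)\cap D=\emptyset$. Indeed, step v preserves this, because $c(g(C))=c(C)$ and because $m\in c(C)$ implies $g(C+m)\subseteq c(C)$. Hence $c\le u$. The rest of i) is immediate.

Step v only enlarges the components of a pair. Therefore $u(X)=c_{\rm univ}(X)\cap\mathbb K(X)$ for the current $\mathbb K$. Let $x\in u(X)$. Then $g(X+x)\subseteq c_{\rm univ}(X+x)=c_{\rm univ}(X)$. Now let $(C',D')\in\mathbb K$ with $X\subseteq C'$ have been obtained from $(C,D)$ in the latest step v, and suppose that $s\in g(X+x)\cap D'$. Then $s\in g(C+x)$, so $g(C+x)$ contains $g(C+s)$, which meets $D$. Thus $x\in D'$, contrary to $x\in u(X)$. Hence $g(X+x)\subseteq\mathbb K(X)$. ∎

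**Definition 4.** A pair $(X,x)$ is *undecided* if $x\in u(X)\setminus g(X)$. A set $X$ is *open* if $g(X)=X\neq u(X)$. For an open set $X$ we put $L(X)=u(X)\setminus X$, and we call the pairs $(X,x)$ with $x\in L(X)$ *open pairs*.

During a run, no pair becomes undecided, and no set or pair becomes open. Every question decides at least one pair, so every run stops after at most $n2^{n-1}$ questions, with $g=c=u$. It stops exactly when no open set is left, since then $u(A)\subseteq u(g(A))=g(A)$ for all $A$.

The strategy of [5, Section 5], called step ii′ there, asks $A\to u(A)$ for a minimal open set $A$. For this strategy partial counterexamples cost a factor of about $n/2$.

**Proposition 5.** *With step ii′, the largest possible number of questions is $2^n-1$ for complete experts and $n2^{n-1}$ for partial experts.*

*Proof.* The upper bound $n2^{n-1}$ has just been noted. With a complete expert, each question removes an open set. This set is $A$ if the question is confirmed, and $C$ if the answer is $(C,M\setminus C)$. As $M$ is never open, there are at most $2^n-1$ questions.

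Now let $c$ be the identity and assume no prior knowledge. Then step v changes nothing. A counterexample $(A,D)$ affects $u$ only on subsets of $A$, and no proper subset of a minimal open set $A$ is open. Hence the answer $(A,M\setminus A)$ removes exactly one open set, and a terse answer decides exactly one pair. ∎

For bounds that hold for all strategies, we adapt the usual extremal example for monotone functions. Let $c_k(X)=X$ if $|X|\le k$, and $c_k(X)=M$ otherwise.

**Proposition 6.** *Let $0\le k\le n-2$ and assume no prior knowledge.*

*i) Every run with any expert for $c_k$ has at least $\binom nk+\binom n{k+1}$ questions.*

*ii) If step v is omitted, every run with a terse expert for $c_k$ has at least $(n-k)\binom nk$ questions. For $k=\lfloor n/2\rfloor$ this is at least $nW/2$.*

*Proof.* With or without step v, a run ends with $g=c_k=u=\mathbb K(\cdot)$. A set $P$ of size $k+1$ therefore fails to respect some confirmed implication $A\to B$. Then $A\subseteq P$ and $|A|>k$, so $A=P$. This accounts for $\binom n{k+1}$ confirmations.

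If $|X|=k$ and $x\notin X$, then some stored pair $(C,D)$ has $X\subseteq C$ and $x\in D$. Since $c_k(C)\ne M$, we get $C=X$. This accounts for $\binom nk$ rejections. In the situation of ii), the stored pair must be $(X,\{x\})$, so each of the $(n-k)\binom nk$ choices of $X$ and $x$ needs its own rejection. ∎

As part i) concerns every run, it also applies to randomized strategies and to experts who choose their counterexamples helpfully.

## 4 Reducing the Number of Open Sets

Our strategy rests on three observations, which we first describe informally.

1. Thanks to step v, an exploration can always be finished with one question per open set. It is therefore enough to bring the number of open sets down to about $2W$ with $o(W)$ questions.

2. As long as the undecided premises for some conclusion contain a long chain, a question in the middle of the chain decides many pairs, whatever the answer is. This cheaply leaves $O(W\log n)$ open sets. The idea is akin to the container method of Kleitman and Winston [14].

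3. If clearly more than $2W$ sets remain open, then many of them have many open neighbours both above and below. A confirmation at such a set removes upper neighbours, but a terse rejection may achieve almost nothing. We shall collect many rejections first and then let a single confirmation enlarge many of them in step v.

All our questions have one form. To *test* a pair $(X,x)$ means to ask $X\to g(X)+x$ if the pair is undecided, and to do nothing otherwise. A counterexample $(C,D)$ to this question has $x\in D$, because $g(X)\subseteq c(C)$. After the test we thus have $x\in g(X)$ if $x\in c(X)$, and $x\notin u(X)$ if $x\notin c(X)$.

**Lemma 7.** *Let $X$ be a maximal open set and let $x\in L(X)$. After $(X,x)$ has been tested, $X$ is no longer open. Hence from any state the exploration can be finished with at most as many questions as there are open sets.*

*Proof.* If $x\in c(X)$, then afterwards $g(X)\neq X$. Suppose that $x\notin c(X)$, and let $y\notin X$. Before the test, $Y=g(X+y)$ is not open, so $x\in u(X)\subseteq u(Y)=Y$. After the test we thus have $x\in g(X+y)$ and $x\notin u(X)$. Lemma 3 ii) gives $y\notin u(X)$. Therefore $u(X)=X$. ∎

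From now on we use the parameters
$$h=\lceil 2\log_2 n\rceil,\qquad R=\Bigl\lfloor\tfrac12(n/h)^{1/9}\Bigr\rfloor,\qquad d=n/R,\qquad T=64hR^7 .$$
Up to Theorem 15 we assume that $n$ exceeds a suitable absolute constant, so that in particular $R\ge1$. From $512hR^9\le n$ we obtain
$$T\le n,\qquad 8hR\le d,\qquad 8TR\le d. \tag{1}$$

**Definition 8.** A state is *thin* if $|Y\setminus X|<2h$ whenever $X\subseteq Y$ and there is an $x$ for which both $(X,x)$ and $(Y,x)$ are undecided.

Every state that follows a thin state is thin.

**Lemma 9.** *A thin state can be reached with at most $2^n/n$ tests.*

*Proof.* Let $X,Y,x$ violate the definition. By monotonicity, $(A,x)$ is undecided for all $A$ with $X\subseteq A\subseteq Y$. Choose such an $A$ with $|A\setminus X|\ge h$ and $|Y\setminus A|\geq h$, and test $(A,x)$. Either answer decides at least $2^h\ge n^2$ pairs. At most $n2^{n-1}$ pairs are undecided at the start. ∎

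**Lemma 10.** *In a thin state the following hold.*

*i) For each $s\in M$, there are at most $2hW$ sets $Y$ such that $(Y,s)$ is undecided.*

*ii) If $(Y,s)$ is undecided and $s\notin c(Y)$, then $|c(Y)\setminus Y|<2h$.*

*iii) There are at most $5hW$ open sets.*

*Proof.* Among the sets in i), those whose size lies in a fixed residue class modulo $2h$ form an antichain. This proves i). In the situation of ii), the pair $(c(Y),s)$ is undecided as well, so thinness applies.

For iii) we use a variant of Lubell's permutation argument [16]. Choose $x_X\in L(X)$ for every central open set $X$. Order $M$ uniformly at random, and let $S$ consist of the first $\lfloor n/2+\tau\rfloor$ elements. Let $E_X$ be the event that $X$ is an initial segment and $x_X\notin S$. For large $n$,
$$\Pr(E_X)=\binom n{|X|}^{-1}\frac{n-|S|}{n-|X|}\ge\frac1{2W}.$$
Suppose that $E_X$ and $E_Y$ both occur, say with $X\subseteq Y$. Then $Y\subseteq S$, so $x_X\in u(Y)\setminus Y=u(Y)\setminus g(Y)$. Thinness gives $|Y\setminus X|<2h$. Thus at most $2h$ of the events occur together, and there are at most $4hW$ central open sets. The other sets number at most $2^{n+1}/n^2\le hW$. ∎

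## 5 Sharing Questions among Counterexamples

We turn to the third observation. Since a rejection may remove only one element of $L(Z)$, we need a measure of progress that also rewards partial work on a set $Z$.

The *weight* of an open pair $(Z,x)$ is $\mu(Z,x)=1/|L(Z)|$, and all other pairs have weight $0$. Every open set thus carries total weight $1$. With $H_\ell=1+\frac12+\dots+\frac1\ell$ and $H_0=0$, the *potential* of a state is
$$\Phi=\sum_{Z\text{ open}}H_{|L(Z)|}.$$
We call a pair *lost* when it ceases to be open. Because $H_\ell-H_{\ell-j}\ge j/\ell$, the potential drops between two states by at least the total weight of the lost pairs, where weights are measured in the earlier state.

**Definition 11.** A pair $(Z,x)$ *lies below* $X$ if $Z$ is a lower neighbour of $X$ and $x\notin X$. For $x\notin X$ let
$$a(X,x)=\sum_{y\in X}\mu(X-y,x),\qquad\text{and let}\qquad a(X)=\sum_{x\notin X}a(X,x).$$
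An open set $X$ is *inner* if $a(X)\ge d$ and $X$ has at least $d+1$ open upper neighbours.

Two consequences will be used for an inner set $X$. If $a(X,x)>0$, then $x\in L(X)$, because $u$ is monotone. If a test shows that $x\in c(X)\setminus X$, then no upper neighbour of $X$ other than $X+x$ remains open, so weight at least $d$ is lost at these neighbours.

**Lemma 12.** *From a thin state with more than $W/R$ inner sets, one can carry out a sequence of tests that asks some number $Q\ge1$ of questions and lowers the potential by at least $RQ/2$. The number $Q$ may depend on the answers.*

*Proof.* Call the given state the *initial state*. Throughout the proof, $\mu$, $a$, $L$ and the word "inner" refer to it, while $g$ and $u$ denote current values. It suffices to lose pairs of total weight at least $RQ/2$.

Suppose first that $a(X,x)\ge R$ for some inner set $X$ and some $x\notin X$. Test $(X,x)$, which takes one question. A confirmation loses weight at least $d\ge R$. A rejection loses all open pairs $(X-y,x)$, of total weight at least $R$. We may therefore assume that
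$$a(X,x)<R\qquad\text{for all inner }X\text{ and all }x\notin X. \tag{2}$$

*Collecting counterexamples.* By (2), every inner set has $|L(X)|\ge d/R=n/R^2$. Hence some $s\in M$ belongs to $L(X)$ for at least $W/R^3$ inner sets $X$. Following Graham and Sloane [10], colour each subset of $M$ by the sum of its elements modulo $n$. Let $\mathcal X$ consist of the inner sets with $s\in L(X)$ whose colour is among the $T$ most frequent colours of such sets. Then
$$|\mathcal X|\ge\frac{TW}{nR^3}. \tag{3}$$
The upper neighbours of any set have pairwise distinct colours, and so have its lower neighbours. Every set thus has at most $2T$ neighbours in $\mathcal X$.

Test $(X,s)$ for all $X\in\mathcal X$. This takes at least one and at most $|\mathcal X|$ questions. From now on, call $X\in\mathcal X$ *active* if $s\notin u(X)$ and the pairs below $X$ that are still open have total weight at least $d/2$. As long as at least half of $\mathcal X$ is active, we repeat the following round.

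*A round.* Consider the triples $(X,Z,x)$ in which $X$ is active and $(Z,x)$ is a pair below $X$ that is still open. Give such a triple the weight $\mu(Z,x)$. By (3), the total weight of the triples is at least
$$\frac{|\mathcal X|}2\cdot\frac d2\ge\frac{TW}{4R^4}=16hR^3W .$$
For each triple we have $x\in u(Z)\subseteq u(X)$ and $s\notin u(X)$. Lemma 3 ii) gives $s\notin g(X+x)$. Since $s\in L(X)$, the pair $(X+x,s)$ was therefore undecided in the initial state. By Lemma 10 i), at most $2hW$ different sets occur as $X+x$.

Choose a set $Y$ such that the triples with $X+x=Y$ have total weight at least $8R^3$. These triples have pairwise distinct pairs $(Z,x)$, because $X=Y-x$. Test $(Y,s)$ and distinguish two cases.

i. $s\in c(Y)$. Now $s\in g(X+x)$ and $s\notin u(X)$ for each of these triples. Lemma 3 ii) gives $x\notin u(X)$, and hence $x\notin u(Z)$. One question has thus lost weight at least $8R^3\ge R$.

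ii. $s\notin c(Y)$. Then we also test $(Y,y)$ for all other $y\in M$. The round takes at most $n$ questions, and afterwards $u(Y)=c(Y)$. Lemma 10 ii), applied to the initial state, gives $|c(Y)\setminus Y|<2h$.

By (2), each $X$ contributes less than $R$ to the weight of the chosen triples. So at least $8R^2$ lower neighbours $X$ of $Y$ were active at the start of the round. A pair $(Z,x)$ below such an $X$ can remain open only if $x\in c(Y)\setminus X$, and this set has at most $2h$ elements. By (2) and (1), the pairs below $X$ that remain open have weight at most $2hR\le d/4$. Thus weight at least $d/4$ is lost below $X$ during the round. Any $Z$ is a lower neighbour of at most two lower neighbours of $Y$. Hence the round loses weight at least
$$\frac12\cdot 8R^2\cdot\frac d4=Rn .$$

In both cases the round loses at least one pair, and weight at least $R$ per question. So the rounds come to an end. If they ask $Q'$ questions in all, the total lost weight is at least $RQ'$.

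*Paying for the counterexamples.* At the end, more than half of $\mathcal X$ is inactive. If an inactive $X$ has $s\in c(X)$, then weight at least $d$ has been lost at its upper neighbours. If it has $s\notin c(X)$, then weight at least $d/2$ has been lost below it, because $a(X)\ge d$. A pair $(Z,x)$ is counted here only for neighbours of $Z$ in $\mathcal X$, hence at most $2T$ times. By (1), the total lost weight is at least
$$\frac{|\mathcal X|}2\cdot\frac d2\cdot\frac1{2T}\ge R|\mathcal X| .$$

Altogether we have asked $Q\le|\mathcal X|+Q'$ questions and lost weight at least $R\max(|\mathcal X|,Q')\ge RQ/2$. ∎

## 6 Counting the Questions

It remains to see that few inner sets mean few open sets. For a family $\mathcal F$ of subsets of $M$ and a closure operator $c$, put
$$\beta(\mathcal F)=\sum_{X\in\mathcal F}(n-2|X|),\qquad \beta(c)=\beta(\operatorname{im}c).$$
The next proof adapts the usual count of the boundary edges of a monotone Boolean function.

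**Lemma 13.** *A thin state with at most $W/R$ inner sets has at most $\frac4n\beta(c)+O(hW/R)$ open sets.*

*Proof.* An *edge* joins a set $X$ to an upper neighbour $X+y$. It *leaves* $\mathcal F$ if only its lower end lies in $\mathcal F$, and it *enters* $\mathcal F$ if only its upper end does. A set $X$ is the lower end of $n-|X|$ edges and the upper end of $|X|$ edges. So the number of leaving edges minus the number of entering edges is $\beta(\mathcal F)$.

Let $\mathcal F$ be the family of fixed points of a monotone and extensive map $f$. If the edge from $X$ to $X+y$ enters $\mathcal F$, then $X\subsetneq f(X)\subseteq X+y$, so $X$ determines $y$. Hence at most $2^n$ edges enter $\mathcal F$, and at most $\beta(\mathcal F)+2^{n+1}$ edges have exactly one end in $\mathcal F$.

Let $\mathcal G$ and $\mathcal U$ be the families of fixed points of $g$ and $u$. Then $\mathcal U\subseteq\operatorname{im}c\subseteq\mathcal G$, and $\mathcal O=\mathcal G\setminus\mathcal U$ is the family of open sets. By Lemma 10 iii),
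$$\Delta:=\sum_{X\in\mathcal O}\bigl|n-2|X|\bigr|\le 2\tau\cdot5hW+n\cdot\frac{2^{n+1}}{n^2}=O(\tau hW).$$
Moreover, $\beta(\mathcal G)+\beta(\mathcal U)\le2\beta(c)+\Delta$. An edge with exactly one end in $\mathcal O$ has exactly one end in $\mathcal G$ or exactly one end in $\mathcal U$. The number of such edges is thus at most
$$2\beta(c)+\Delta+2^{n+2}. \tag{4}$$

We now count these edges from below. Put $e(X)=\sum_{y\in X}\mu(X-y,y)$. Since each open set carries weight $1$, we have $\sum_X e(X)=|\mathcal O|$, and $X$ has exactly $a(X)+e(X)$ open lower neighbours.

Let $X$ be open but not inner. Then it has fewer than $d+1$ open upper neighbours, or fewer than $d+e(X)$ open lower neighbours. In either case, at least
$$\frac n2-\Bigl|\frac n2-|X|\Bigr|-d-1-e(X)$$
of its neighbours are not open. Let $N$ be the number of such sets $X$. Summing over them and comparing with (4), we obtain
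$$\frac n2N\le2\beta(c)+\frac32\Delta+2^{n+2}+(d+2)|\mathcal O|=2\beta(c)+O(nhW/R).$$
The claim follows from $|\mathcal O|\le N+W/R$. ∎

We can now state the strategy. All its choices are made from the tables of $g$ and $u$ in the current and earlier states, with ties broken in any fixed way.

**Algorithm 14 (Exploration in Three Phases).** Run Algorithm 2, choosing the questions as follows.

i. Reach a thin state as in Lemma 9.

ii. While there are more than $W/R$ inner sets, carry out the tests of Lemma 12.

iii. While there is an open set, test $(X,x)$ for a maximal open set $X$ and some $x\in L(X)$.

For the finitely many $n$ excluded in Section 4, use the last phase alone.

**Theorem 15.** *Let $c_{\rm cert}\le c\le c_{\rm univ}$ be closure operators on $n$ attributes. With any partial domain expert for $c$, Algorithm 14 determines $c$ with at most*
$$\frac4n\sum_{C\in\operatorname{im}c}(n-2|C|)+O\bigl(n^{-1/10}W\bigr)$$
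*questions.*

*Proof.* Bounded values of $n$ are absorbed by the constant. The first phase asks at most $2^n/n=O(W/\sqrt n)$ questions. After it, Lemma 10 iii) gives $\Phi\le5hWH_n$. By Lemma 12, the second phase therefore asks at most $10hWH_n/R$ questions. By Lemmas 7 and 13, the third phase asks at most $\frac4n\beta(c)+O(hW/R)$ questions. Finally,
$$hH_n/R=O\bigl(n^{-1/9}(\log n)^{19/9}\bigr)=O(n^{-1/10}).\qquad∎$$

To compare this with Proposition 6, let $\mathcal B_k$ be the family of all sets of size at most $k$. No edge enters it, so $\beta(\mathcal B_k)=(n-k)\binom nk$. Since $4(n-k)(k+1)\le(n+1)^2$,
$$\frac4n\beta(\mathcal B_k)\le\frac{n+1}{n}\cdot\frac{n+1}{k+1}\binom nk=\Bigl(1+\frac1n\Bigr)\left(\binom nk+\binom n{k+1}\right). \tag{5}$$

Let $Q_{\rm part}(n)$ be the least number of questions that some strategy can guarantee for all inputs of Algorithm 2 on $n$ attributes. Define $Q_{\rm comp}(n)$ in the same way, admitting only complete experts.

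**Corollary 16.** *For $n\ge3$,*
$$\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}\le Q_{\rm comp}(n)\le Q_{\rm part}(n)\le\bigl(2+O(n^{-1/10})\bigr)\binom n{\lfloor n/2\rfloor}.$$
*The same lower and upper bounds hold for the worst-case number of yes/no questions "is $x\in c(X)$?" needed to identify an arbitrary closure operator $c$ on $n$ attributes.*

*Proof.* Let $k=\lfloor n/2\rfloor$. The lower bound is Proposition 6 i). The sum $\beta(\mathcal B_k)$ contains all positive terms $n-2|X|$ and no negative one, so $\beta(c)\le\beta(\mathcal B_k)$. The upper bound now follows from Theorem 15 and (5).

Algorithm 14 uses only tests. If the answer to "is $x\in c(X)$?" is no, we may supply the terse counterexample $(X,\{x\})$ ourselves. This gives the upper bound for yes/no questions.

For their lower bound, remove one set of size $k$ from $\operatorname{im}c_k$, or add one set of size $k+1$. The result is the family of closed sets of a closure operator that differs from $c_k$ only at this set. To identify $c_k$, each such set must therefore occur as the premise of a question. ∎

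The same strategy also adapts to the size of the concept lattice, which it need not know in advance.

**Corollary 17.** *Let $n\ge3$ and $0\le k\le n/2$. Admit only operators $c$ with at most $\sum_{i\le k}\binom ni$ closed sets other than $M$. For complete as well as for partial experts, the optimal worst-case number of questions is then*
$$\binom nk+\binom n{k+1}+O\bigl(n^{-1/10}W\bigr),$$
*and Algorithm 14 achieves this bound. The error term is of lower order if $k=n/2-O(\sqrt n)$.*

*Proof.* The operator $c_k$ is admitted, so Proposition 6 i) applies. The set $M$ contributes negatively to $\beta(c)$. The sets in $\mathcal B_k$ have the largest values of $n-2|X|$, and these values are nonnegative. Hence $\beta(c)\le\beta(\mathcal B_k)$ for every admitted $c$, and Theorem 15 and (5) give the upper bound. ∎

## 7 Conclusions

In the worst case on $n$ attributes, partial counterexamples cost nothing to first order. An expert who only says yes or no can be questioned as economically as one who describes every counterexample in full. Two features of the general form of attribute exploration make this possible: the free choice of questions and the updating of stored counterexamples.

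The result is asymptotic. With our parameters, the second phase applies only to attribute sets far larger than those explored in practice, and the strategy does not try to minimize the number of confirmed implications. For every $n$, the last phase alone lowers the worst case for partial experts from $n2^{n-1}$ to at most $2^n-1$.

We have not determined the second-order term. Hansel's exact formula does not carry over to yes/no questions, since there are $2480>2^{10}$ closure operators on four attributes [11]. We also leave open how far the worst cases for complete and partial experts can differ for a fixed pair $c_{\rm cert},c_{\rm univ}$.
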